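\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remk}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Refining Coarse Frequency Estimates without Separation: A Sharp Approximation Ratio and Noisy Compressive Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parametric dictionary learning for line spectral estimation locates $K$ frequencies coarsely and then refines them by local optimization. We analyze refinement at every noise level, with no assumption on separation or gains. For signals of length $N$, let the coarse stage supply a box of side $\beta\pi/(N-1)$ with $\beta<1$. Refinement ranges over the convex hull of the annihilating polynomials of this box, which keeps the model order $K$ but admits confluent and damped atoms.

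For complete and otherwise arbitrary data, the residual norm at every stationary point is at most $(e^3K)^\beta/\cos(\pi\beta/2)$ times the smallest one in the hull. The exponent is sharp: for even $K$ and $N=K+1$, a local minimizer can lose a factor $(K/\pi)^\beta/3$. A bounded worst-case ratio therefore corresponds to coarse accuracy of order $1/(N\log K)$.

At that accuracy, fix a box containing the true frequencies. With high probability, $O(K)$ Gaussian measurements or $O(K^2\log K)$ random samples suffice for every stationary point to reconstruct $T$ snapshots with squared error $O(\sigma^2KT)$ in white Gaussian noise of variance $\sigma^2$. This order is optimal even when the frequencies are known. A Gauss--Newton method with convex subproblems reaches it at a linear rate independent of $N$, $K$, the separation and the gains. If the frequencies lie in a bounded number of arcs of length $O(1/(N\log K))$, polynomially many runs replace the coarse stage.
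\end{abstract}

\begin{keyword}
Parametric dictionary learning\sep line spectral estimation\sep super-resolution\sep stationary points\sep compressed sensing
\end{keyword}
\end{frontmatter}

\section{Introduction}

Line spectral estimation (LSE) asks for a sum of $K$ sinusoids that explains a set of noisy measurements. A standard approach, going back to the single-tone estimator of \cite{rife}, searches a grid and then improves the result by local least-squares optimization. RELAX \cite{relax} and Newtonized orthogonal matching pursuit \cite{nomp} follow this plan for several tones.

Liu and Xia \cite{source} treat it as parametric dictionary learning. Their cubic NK-SVD algorithm combines the atom-by-atom updates of K-SVD \cite{ksvd} with cubic Newton steps. They prove that accumulation points of bounded iterates are critical points. Their experiments suggest much more: reconstruction remains accurate when the data are noisy and subsampled and the frequencies are closely spaced. This leaves two questions. How good is a critical point? How accurate must the coarse stage be?

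Existing basin estimates concern separated frequencies. Traonmilin and Aujol \cite{traon} assume a restricted isometry on separated spikes. Ferreira Da Costa and Chi \cite{chi} prove linear convergence of preconditioned gradient descent under a separation that grows with the dynamic range. Kalra, Ferreira Da Costa and Lee \cite{kalra} obtain a basin of convexity for several snapshots, which needs separation and shrinks with the dynamic range. Separation is also assumed in the analyses of Gradient-MUSIC \cite{gmusic} and atomic norm denoising \cite{tang}. For the Hankel method of \cite{wu}, the number of measurements grows with a condition number that is unbounded for close frequencies.

A second line of work needs neither separation nor a coarse estimate, but does not concern local refinement. The polynomial-time algorithm of \cite{ckps} returns more than $K$ terms. The near-minimax filter of \cite{ostrovskii} uses complete data and does not return a model of order $K$. The $K$-term learner of \cite{cai} searches a net of size exponential in $K$.

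This paper answers both questions without separation. We refine over a convex set of annihilating polynomials, called a cell, and prove the following.
\begin{enumerate}
\item For complete data and the cell of a box of side $\beta\pi/(N-1)$, $\beta<1$, every stationary point is optimal in the cell up to a factor $O_\beta(K^\beta)$ (Theorem~\ref{thm:ratio}). In the worst case over $N$, the exponent cannot be improved (Theorem~\ref{thm:sharp}).
\item Suppose a fixed box of side at most $\pi/((N-1)\log(e^3K))$ contains the true frequencies. From $O(K)$ Gaussian measurements in white Gaussian noise, every stationary point then has reconstruction error of optimal order with high probability, at any signal-to-noise ratio (SNR). A Gauss--Newton iteration approaches that error at an absolute linear rate (Theorems~\ref{thm:rec} and~\ref{thm:random}).
\item For a bounded number of narrow clusters, each of any multiplicity, no coarse estimate is needed (Corollary~\ref{cor:global}).
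\end{enumerate}
The bounds on stationary points apply to every critical point of the cost in \cite{source} that has $K$ distinct frequencies in the box and a support common to all snapshots. They concern the reconstructed signal, which can be estimated even when the individual frequencies cannot be resolved.

Several ingredients are borrowed. Conjugate-symmetric annihilating polynomials are the parameters of the classical methods in \cite{iqml,mode}. Gauss--Newton methods in polynomial coefficients, and the description of the tangent space by the squared polynomial, appear in \cite{zvon}. Testing the gradient along the segment to the true denominator is the idea used for linear systems by Hardt, Ma and Recht \cite{hardt}, under a pointwise positive-real condition. That condition fails here, because the zeros lie on the unit circle and the ratio of two polynomials changes sign. Our main tool, Lemma~\ref{lem:cell}, is an integrated replacement with the sharp power of $K$.

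Throughout, $j$ is the imaginary unit and $\log$ is natural. For vectors and matrices, $\ip{U}{V}=\operatorname{tr}(U^HV)$ and $\|U\|^2=\ip{U}{U}$. A matrix is said to lie in a subspace when its columns do. The letter $C$ denotes absolute constants.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:conv} contains the guarantees, Section~\ref{sec:sharp} shows their limits, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $n=N-1$ and $1\le K\le n$. The atoms are
\[
a(\theta)=N^{-1/2}[1,e^{j\theta},\dots,e^{jn\theta}]^T,
\]
and $A(\theta)=[a(\theta_1),\dots,a(\theta_K)]$ for $\theta\in\mathbb R^K$. Given a sensing matrix $\Phi\in\mathbb C^{M\times N}$ and data $Y\in\mathbb C^{M\times T}$, the usual refinement problem is
\begin{equation}\label{eq:ls}
\min_{\theta,X}\ \|Y-\Phi A(\theta)X\|^2 .
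\end{equation}
The case $T=1$ is the single measurement vector model, and $\Phi=I$ means complete data.

We describe a dictionary by a polynomial. Let $\cP_m$ be the complex span of $e^{j(l-m/2)x}$, $0\le l\le m$, and let $\cT_m$ consist of its real-valued members. We call $m$ the order; orders add under multiplication. Identify $y\in\mathbb C^N$ with
\begin{equation}\label{eq:ident}
y(x)=\sum_{l=0}^n y_le^{-j(l-n/2)x}=\sqrt N e^{jnx/2}a(x)^Hy\ \in\cP_n .
\end{equation}
The inner product becomes $\ip{f}{h}=\frac1{2\pi}\int_0^{2\pi}\bar fh\,dx$.

For nonzero $q\in\cT_m$, put
\[
\cV_q=q\,\cP_{n-m},\qquad \cA_q=\cV_q^\perp ,
\]
where $\cV_q=\{0\}$ if $m>n$. Let $P_q$ and $\Pi_q$ be the orthogonal projectors onto $\cV_q$ and $\cA_q$. Then $\dim\cA_q=\min(m,N)$ and $\cA_q\subseteq\cA_{qq'}$.

If the $\theta_k$ are distinct modulo $2\pi$ and
\[
q_\theta(x)=\prod_k 2\sin\frac{x-\theta_k}{2},
\]
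then $\cA_{q_\theta}$ is the range of $A(\theta)$. For general $q\in\cT_K$, the space $\cA_q$ consists of the solutions of a linear recurrence of order $K$. Repeated zeros give derivatives of atoms. A conjugate pair of nonreal zeros gives one decaying and one growing sinusoid.

A nonempty compact convex set $\cQ\subset\cT_K\setminus\{0\}$ is a \emph{$\kappa$-cell} if
\begin{equation}\label{eq:cell}
\|qp\|^2\le\kappa\,\ip{qp}{gp}\qquad\text{for all }q,g\in\cQ,\ p\in\cP_{n-K}.
\end{equation}
The inner product in \eqref{eq:cell} is real and symmetric in $q,g$, and necessarily $\kappa\ge1$. Coarse estimates produce cells in two ways.

\begin{lem}\label{lem:cell}
(i) Let $\Theta\subset\mathbb R^K$ be a closed box with sides at most $\beta\pi/n$, where $0<\beta<1$. Its $K$ intervals may overlap or coincide. Then $\cQ(\Theta)=\operatorname{conv}\{q_\theta:\theta\in\Theta\}$ is a $\kappa$-cell with
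\begin{equation}\label{eq:kappa}
\kappa=\frac{(e^3K)^\beta}{\cos(\pi\beta/2)} .
\end{equation}

(ii) For any $\theta^0\in\mathbb R^K$, the set
\[
\mathcal B(\theta^0)=\Big\{q\in\cT_K:\ \|(q-q_{\theta^0})p\|\le\tfrac12\|q_{\theta^0}p\|\ \text{ for all }p\in\cP_{n-K}\Big\}
\]
is a $9$-cell. It contains a positive multiple of $q_\theta$ whenever
\[
\|\theta-\theta^0\|_\infty\le r_0:=\frac{\pi}{8n\log(e^3K)} .
\]
\end{lem}
\begin{proof}
See \ref{app:cell}.
\end{proof}

The problem studied in the rest of the paper is
\begin{equation}\label{eq:relax}
\min_{q,Z}\ \|Y-\Phi Z\|^2\qquad\text{s.t.}\quad q\in\cQ,\quad Z\in\cA_q .
\end{equation}
For $\cQ=\cQ(\Theta)$, it includes every fit $Z=A(\theta)X$ with $\theta\in\Theta$.

\begin{remk}
If $\beta\le1/\log(e^3K)$, then \eqref{eq:kappa} gives $\kappa<3.2$. One step of a discrete Fourier grid oversampled by $\gamma$ corresponds to $\beta\le2/\gamma$. For the value $\gamma=10$ used in \cite{source} and $K\le10$, this gives $\kappa<3.1$.
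\end{remk}

\section{Refinement Algorithm}\label{sec:alg}

Fix a $\kappa$-cell $\cQ$. For $q,g\in\cQ$, let $G=G_{q,g}$ be the linear operator on $\mathbb C^N$ that sends $qp$ to $gp$ and vanishes on $\cA_q$. It depends linearly on $g$, its range is $\cV_g$, and the range of $G^H$ is $\cV_q$.

Applying \eqref{eq:cell} in both orders gives, for every vector or matrix $F\in\cV_q$,
\begin{equation}\label{eq:G}
\max\{\|F\|^2,\|GF\|^2\}\le\kappa\ip{F}{GF},\qquad \|GF\|\le\kappa\|F\| .
\end{equation}
At a feasible pair $(q,Z)$, define the set of directions
\[
\cD(q,Z)=\{V_0-G_{q,g}^HZ:\ g\in\cQ,\ V_0\in\cA_q\}.
\]
This set is the sum of a subspace and a compact convex set. Taking $g=q$ shows that it contains every $V_0\in\cA_q$. It lies in $\cA_{q^2}$, because $G$ maps $\cV_{q^2}$ into $\cV_q$.

\begin{lem}\label{lem:step}
Let $(q,Z)$ be feasible and let $V=V_0-G_{q,g}^HZ\in\cD(q,Z)$.

(i) For $0\le t\le1/2$ and $q_t=q+t(g-q)$,
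\[
\|P_{q_t}(Z+tV)\|\le4\kappa t^2\|V\| .
\]

(ii) Suppose $q$ is a multiple of $q_\theta$, the $\theta_k$ are distinct modulo $2\pi$, and $Z=A(\theta)X$. Then $V$ is a directional derivative of the map $(\theta,X)\mapsto A(\theta)X$.
\end{lem}
\begin{proof}
See \ref{app:step}.
\end{proof}

We call a feasible pair \emph{stationary} if
\begin{equation}\label{eq:stat}
\Re\ip{Y-\Phi Z}{\Phi V}\le0\qquad\text{for all }V\in\cD(q,Z).
\end{equation}
By part (i), each $V$ is the velocity of the feasible curve $\Pi_{q_t}(Z+tV)$. Hence every local minimizer of \eqref{eq:relax} is stationary, including those on the boundary of the cell. By part (ii), so is every critical point of \eqref{eq:ls} with distinct frequencies whose polynomial has a multiple in $\cQ$.

The remainder in part (i) is proportional to $\|V\|$ and does not involve $\|Z\|$. This is why the step size below need not depend on the gains or the separation.

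\begin{algorithm}[ht]
\caption{Gauss--Newton refinement in a $\kappa$-cell}\label{alg:gn}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $Y$, $\Phi$, $\cQ$, $\kappa$.
\STATE {\bfseries Initialize:} any $q^{(0)}\in\cQ$, $Z^{(0)}=0$, $t=1/(600\kappa^5)$.
\FOR{$i=0,1,2,\dots$}
\STATE Minimize $\|Y-\Phi(Z^{(i)}+V)\|^2$ over $g\in\cQ$ and $V_0\in\cA_{q^{(i)}}$, where $V=V_0-G_{q^{(i)},g}^HZ^{(i)}$.
\STATE $q^{(i+1)}=q^{(i)}+t(g-q^{(i)})$.
\STATE $Z^{(i+1)}=\Pi_{q^{(i+1)}}(Z^{(i)}+tV)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remk}
Line 4 is a convex least-squares problem, which we assume is solved exactly. For $\mathcal B(\theta^0)$, the only constraint on $g$ is that $G_{q_{\theta^0},g}-P_{q_{\theta^0}}$ have spectral norm at most $1/2$. The subproblem is then a semidefinite program of polynomial size. We do not claim such a description for a general hull $\cQ(\Theta)$.
\end{remk}

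\section{Convergence and Accuracy}\label{sec:conv}

We start with complete data, where no model for $Y$ is needed.

\begin{thm}\label{thm:ratio}
Let $\Phi=I$, let $Y$ be arbitrary, and let $\cQ$ be a $\kappa$-cell. Every stationary pair $(q,Z)$ of \eqref{eq:relax} satisfies
\[
\|Y-Z\|\le\kappa\min_{g\in\cQ,\ Z'\in\cA_g}\|Y-Z'\| .
\]
In particular, if $\cQ=\cQ(\Theta)$ for a box with sides at most $\beta\pi/n$, $0<\beta<1$, then
\[
\|Y-Z\|\le\frac{(e^3K)^\beta}{\cos(\pi\beta/2)}\ \inf_{\theta\in\Theta,\,X}\|Y-A(\theta)X\| .
\]
\end{thm}
\begin{proof}
Put $W=Y-Z$. Using $V=\pm V_0$ in \eqref{eq:stat} shows that $W\in\cV_q$. We may assume $W\ne0$.

Let $(g,Z')$ be feasible, $G=G_{q,g}$ and $W'=Y-Z'$. The choice $V=-G^HZ$ gives $\Re\ip{GW}{Z}\ge0$. Also $\ip{GW}{Z'}=0$, since $GW\in\cV_g$. As $Z=Z'+W'-W$, we obtain from \eqref{eq:G}
\[
\kappa^{-1}\|W\|\,\|GW\|\le\ip{GW}{W}\le\Re\ip{GW}{W'}\le\|GW\|\,\|W'\| .
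\]
Since $G$ is injective on $\cV_q$, we can divide by $\|GW\|$. The last assertion follows from Lemma~\ref{lem:cell}(i).
\end{proof}

We now turn to general $\Phi$. In the following assumption, $\cU$ is a set of polynomials containing $\cQ$. It equals $\cQ$ when there is one cell, and it is the union of the cells when there are several candidates.

\begin{assum}\label{assum}
(i) $Y=\Phi Z^*+E$, where $Z^*\in\cA_{g^*}$ for some $g^*$ in the $\kappa$-cell $\cQ$.

(ii) For all $q_1,q_2,q_3\in\cU$ and $z\in\cA_{q_1q_2q_3}$,
\[
\big|\|\Phi z\|^2-\|z\|^2\big|\le\|z\|^2/(4\kappa^2).
\]
\end{assum}

Part (i) allows zero gains, so $K$ may overestimate the number of sources. Part (ii) is verified in Theorem~\ref{thm:random}. The noise enters through
\[
\omega=\sup_{q_1,q_2,q_3\in\cU}\|\Pi_{q_1q_2q_3}\Phi^HE\|,
\]
which by part (ii) is at most $\sqrt{5/4}\,\|E\|$.

\begin{thm}\label{thm:rec}
Under Assumption~\ref{assum}, the following hold for every $E$.

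(i) Every stationary pair of \eqref{eq:relax} satisfies $\|Z-Z^*\|\le4\kappa^2\omega$.

(ii) The iterates of Algorithm~\ref{alg:gn} satisfy
\[
\|Z^{(i)}-Z^*\|\le2\Big(1-\frac1{60000\,\kappa^9}\Big)^i\|Z^*\|+400\,\kappa^4\omega .
\]
\end{thm}
\begin{proof}
Let $(q,Z)$ be feasible, $D=Z^*-Z$ and $G=G_{q,g^*}$. Define
\[
V^*=G^HD+\Pi_q(D-GD).
\]
Since $G^HZ^*=0$, we have $V^*\in\cD(q,Z)$. The two terms of $V^*$ are orthogonal. The first has norm at most $\kappa\|D\|$. The second has norm at most $\|\Pi_qD\|+\kappa\|P_qD\|\le\sqrt2\kappa\|D\|$. Hence $\|V^*\|\le2\kappa\|D\|$. By \eqref{eq:G},
\[
\Re\ip{D}{V^*}=\ip{GP_qD}{P_qD}+\|\Pi_qD\|^2\ge\|D\|^2/\kappa .
\]
Both $D$ and $V^*$ lie in $\cA_{q^2g^*}$, where the compression of $\Phi^H\Phi-I$ has norm at most $1/(4\kappa^2)$. Therefore
\begin{equation}\label{eq:angle}
\Re\ip{\Phi D}{\Phi V^*}\ge\|D\|^2/(2\kappa).
\end{equation}

(i) We have $Y-\Phi Z=\Phi D+E$. So \eqref{eq:stat} and \eqref{eq:angle} give
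\[
\|D\|^2/(2\kappa)\le|\ip{\Phi^HE}{V^*}|\le2\kappa\omega\|D\| .
\]

(ii) Let $(q,Z)$ be the current iterate and put $\xi=\|\Phi D\|$. On the spaces of Assumption~\ref{assum}(ii) we have $\frac34\|z\|^2\le\|\Phi z\|^2\le\frac54\|z\|^2$. With $s=1/(10\kappa^3)$, convexity gives $sV^*\in\cD(q,Z)$, and \eqref{eq:angle} gives
\[
\|\Phi(D-sV^*)\|^2\le \xi^2-\Big(\frac s\kappa-5\kappa^2s^2\Big)\|D\|^2\le\Big(1-\frac1{25\kappa^4}\Big)\xi^2 .
\]
Put $\alpha=1/(50\kappa^4)$. The projection of $\Phi D$ onto the closed convex set $\Phi\cD(q,Z)$ is thus within $(1-\alpha)\xi$ of $\Phi D$. Its norm is at most $\xi$, because the set contains $0$.

If $V$ solves line 4, then $\Phi V$ is the projection of $\Phi D+E$ onto the same set. Only the component of $E$ in the subspace $\Phi\cA_{q^2}$ affects it, and that component has norm at most $2\omega$. Projections onto convex sets are nonexpansive, so
\[
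\|\Phi(D-V)\|\le(1-\alpha)\xi+2\omega,\qquad \|\Phi V\|\le\xi+2\omega .
\]
Let $(q^+,Z^+)$ be the next iterate and $R=Z+tV-Z^+$. Then $R\in\cA_{q^2q^+}$, and Lemma~\ref{lem:step}(i) gives
\[
\|\Phi R\|\le4\sqrt{5/3}\,\kappa t^2\|\Phi V\|\le6\kappa t^2(\xi+2\omega).
\]
Now $Z^*-Z^+=(1-t)D+t(D-V)+R$ and $6\kappa t=\alpha/2$. Hence
\[
\|\Phi(Z^*-Z^+)\|\le(1-t\alpha/2)\,\xi+3t\omega .
\]
Iterating yields
\[
\|\Phi(Z^*-Z^{(i)})\|\le(1-t\alpha/2)^i\|\Phi Z^*\|+6\omega/\alpha .
\]
One more use of Assumption~\ref{assum}(ii) proves the claim.
\end{proof}

To verify the assumption, we show that all signals of a cell lie close to one fixed chain of small subspaces. No net over the frequencies is then needed, and no factor $\log N$ appears.

\begin{lem}\label{lem:chain}
Let $\cQ_1,\cQ_2,\cQ_3$ be $\kappa$-cells and fix $h_\nu\in\cQ_\nu$. Put
\[
\ell=\lceil6\kappa^2\rceil,\qquad d=3\ell K\le21\kappa^2K,\qquad \cS_i=\cA_{(h_1h_2h_3)^{\ell i}} .
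\]
The spaces $\cS_i$ are nested and $\dim\cS_i\le id$. For any $q_\nu\in\cQ_\nu$, every $z\in\cA_{q_1q_2q_3}$ is a finite sum
\[
z=\sum_{i\ge1}z_i,\qquad z_i\in\cS_i,\qquad \|z_i\|\le2^{1-i}\|z\| .
\]
\end{lem}
\begin{proof}
See \ref{app:chain}.
\end{proof}

\begin{thm}\label{thm:random}
Let $\cU$ be the union of $L$ deterministic $\kappa$-cells, each containing some $q_\theta$. Let $u\ge1+\log L$. Suppose that one of the following holds, with $C$ large enough.
\begin{enumerate}
\item[(a)] $\Phi=I$.
\item[(b)] $\Phi$ has independent $\mathcal{CN}(0,1/M)$ entries, and $M\ge C\kappa^4(\kappa^2K+u)$.
\item[(c)] The rows of $\Phi$ are drawn independently and uniformly from those of $\sqrt{N/M}\,I$, and $M\ge C\kappa^8K^2(\log(\kappa K)+u)$.
\end{enumerate}
Let $E$ be independent of $\Phi$, with independent $\mathcal{CN}(0,\sigma^2)$ entries. With probability at least $1-2e^{-u}$, Assumption~\ref{assum}(ii) holds and
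\[
\omega^2\le C\sigma^2(\kappa^2KT+u).
\]
\end{thm}
\begin{proof}
See \ref{app:random}.
\end{proof}

\begin{remk}
(i) Take one cell containing the true polynomial, with $\kappa\le9$. Then every stationary point satisfies
\[
\|Z-Z^*\|^2\le C\sigma^2(KT+u).
\]
Algorithm~\ref{alg:gn} meets the same bound, up to an added $\varepsilon^2\|Z^*\|^2$, in $O(\log(2/\varepsilon))$ iterations. If $g^*$ were known, the problem would be a Gaussian linear model with $KT$ complex parameters and minimax risk at least $\frac45\sigma^2KT$. The error is therefore of optimal order. So is the count in (b), since $M\ge K$ is necessary.

(ii) A cell chosen from the data is covered by letting $\cU$ be the union of all candidates. For all grid cells of a grid of size polynomial in $N$, this means taking $u$ of order $K\log N$.

(iii) Suppose that $E=0$, $N\ge2K$, and $Z^*$ has $K$ distinct frequencies $\theta_k^*$ with nonzero gain rows. Polynomials in $\cP_{n-K}$ take arbitrary values at these $K$ points, so $Z^*\perp q\cP_{n-K}$ forces $q(\theta_k^*)=0$ for all $k$. Under Assumption~\ref{assum}, every stationary pair and every accumulation point of Algorithm~\ref{alg:gn} then has exactly the true frequencies.
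\end{remk}

When there are few clusters, all cells can be tried.

\begin{cor}\label{cor:global}
Let $Y=\Phi Z^*+E$ with $Z^*=A(\theta^*)S$. Suppose the $K$ frequencies lie in at most $J$ unknown arcs, each of length at most $r_0$. Let $\Phi$ be Gaussian and $E$ be as in Theorem~\ref{thm:random}. Let $v\ge1$, $0<\varepsilon<1$ and
\[
M\ge C(K+J\log N+v).
\]
Given $K$ and $J$, at most $N^{CJ}\log(2/\varepsilon)$ semidefinite programs of polynomial size produce $q\in\cT_K\setminus\{0\}$ and $\hat Z\in\cA_q$ such that, with probability at least $1-2e^{-v}$,
\[
\|\hat Z-Z^*\|^2\le C\sigma^2(KT+J\log N+v)+\varepsilon^2\|Z^*\|^2 .
\]
The same conclusion holds for $\Phi=I$.
\end{cor}
\begin{proof}
Take a uniform grid of $\lceil2\pi/r_0\rceil$ points. List the multisets $\theta^0$ of $K$ grid points with at most $J$ distinct values. There are $L\le N^{CJ}$ of them. After ordering and lifting to $\mathbb R^K$, one of them is within $r_0$ of $\theta^*$. By Lemma~\ref{lem:cell}(ii), its cell $\mathcal B(\theta^0)$ satisfies Assumption~\ref{assum}(i).

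Run Algorithm~\ref{alg:gn} for $\lceil C\log(2/\varepsilon)\rceil$ iterations in each cell, and let $\hat Z$ be the output with the smallest residual. Apply Theorem~\ref{thm:random} with $u=v+\log L$. Let $D'$ be the error in the correct cell and $\hat D=Z^*-\hat Z$. Comparing the two residuals gives
\[
\tfrac34\|\hat D\|^2\le\tfrac54\|D'\|^2+2\omega(\|\hat D\|+\|D'\|).
\]
Hence $\|\hat D\|\le C(\|D'\|+\omega)$, and Theorem~\ref{thm:rec}(ii) bounds $\|D'\|$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{The Exponent of the Approximation Ratio}

The next construction moves a lattice of zeros symmetrically, as in Levinson's example for the Kadec $1/4$ theorem \cite{young}.

\begin{thm}\label{thm:sharp}
Let $0<\beta<1$, let $K\ge2$ be even, and let $N=K+1$, $T=1$ and $\Phi=I$. There exist a box $\Theta$ with sides at most $\beta\pi/n$, data $y$, and a local minimizer $(q,z)$ of \eqref{eq:relax} on $\cQ(\Theta)$ such that
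\[
\|y-z\|\ge\frac13\Big(\frac K\pi\Big)^{\beta}\min_{\theta\in\Theta,\,x}\|y-A(\theta)x\|>0 .
\]
Here $q=q_\theta$ for a vertex $\theta$ of $\Theta$ with distinct entries.
\end{thm}
\begin{proof}
Write $K=2m-2$, and let $\phi$ list the points $\pm k\pi/m$, $1\le k<m$. Then $q_\phi=\pm\sin(mx)/\sin x$, so $\|q_\phi\|^2=|q_\phi(0)|=m$. Put $\delta=\beta\pi/(2m)$ and $\Theta=\phi+[-\delta/2,\delta/2]^K$. The intervals of this box are disjoint modulo $2\pi$.

Move each entry of $\phi$ by $\delta/2$ away from $0$ to get $\theta^+$, and toward $0$ to get $\theta^-$. Let $f=q_{\theta^+}$ and $h=q_{\theta^-}$. Then $|h(x)|=|f(\pi-x)|$ and $f(x)h(x)=q_\phi(x-\delta/2)q_\phi(x+\delta/2)$. Hence $\|h\|=\|f\|$ and $\ip{f}{h}\le m$.

Let $x_k=k\pi/(2m)$, so that $\delta/4=\frac\beta4(x_{k+1}-x_k)$. Concavity of $\log\sin$ gives
\[
\frac{|f(0)|}{m}=\prod_{k=1}^{m-1}\Big(\frac{\sin(x_k+\delta/4)}{\sin x_k}\Big)^2\ge\prod_{k=1}^{m-1}\Big(\frac{\sin x_{k+1}}{\sin x_k}\Big)^{\beta/2}\ge\Big(\frac K\pi\Big)^{\beta/2}.
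\]
Since $|f(0)|^2\le N\|f\|^2$ and $N<2m$, we obtain
\begin{equation}\label{eq:big}
\|f\|^2/m\ge\tfrac12(K/\pi)^\beta .
\end{equation}

Each $\theta_k^+$ is an endpoint of one interval of $\Theta$ and lies outside the others. So there are signs $\epsilon_k$ with $\epsilon_kq(\theta_k^+)\ge0$ for all $q\in\cQ(\Theta)$. For $\eta>0$, define $y$ by
\[
\ip{y}{q}=\ip{f}{q}+\eta\sum_k\epsilon_kq(\theta_k^+),\qquad q\in\cP_n .
\]
Because $\cV_q=\mathbb Cq$, the least residual norm at $q\in\cQ(\Theta)$ is $\ip{y}{q}/\|q\|$, which is positive by \eqref{eq:cell}. Write $q=c(f+w)$ with $c>0$ and $w\perp f$. This residual equals
\[
\frac{\|f\|^2+\eta\sum_k|w(\theta_k^+)|}{(\|f\|^2+\|w\|^2)^{1/2}} .
\]
The sum is a norm on $f^\perp$, so the residual exceeds $\|f\|$ for all small $w\ne0$. Thus $(f,\Pi_fy)$ is a local minimizer with residual norm $\|f\|$.

As $\eta\to0$, the residual norm at $h$ tends to $\ip{f}{h}/\|h\|\le m/\|f\|$. For small $\eta$, the claim follows from \eqref{eq:big}.
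\end{proof}

Combining Theorems~\ref{thm:ratio} and~\ref{thm:sharp}, for $\beta\le1/2$ the worst-case ratio stays bounded as $K\to\infty$ along even values exactly when $\beta\log K$ does.

\subsection{Colliding Frequencies}

Passing from the box to its hull cannot be omitted. Let $N\ge3$, $K=2$, $\Phi=I$, and take the noiseless signal
\[
y=(-2-4j)\,a(\varepsilon)+(1+j)\,a(2\varepsilon).
\]
For $\theta=\varepsilon(u_1,u_2)$, Newton's interpolation formula gives
\[
P_{q_\theta}a(k\varepsilon)=\varepsilon^2(k-u_1)(k-u_2)\,P_{q_\theta}a[\theta_1,\theta_2,k\varepsilon],\qquad k=1,2,
\]
where the divided difference tends to $a''(0)/2$. As $\varepsilon\to0$, the function $\varepsilon^{-4}\|P_{q_\theta}y\|^2$ therefore converges locally uniformly to a positive multiple of
\[
(2-u_1u_2)^2+(2u_1+2u_2-3u_1u_2)^2=4+4(u_1^2+u_1u_2+u_2^2)+O(\|u\|^3).
\]
This limit has a strict local minimum at $0$.

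Hence, for small $\varepsilon$, the cost $\|P_{q_\theta}y\|^2$ has a local minimizer over real $\theta$ with positive value, within $O(\varepsilon)$ of the true frequencies. By Theorem~\ref{thm:ratio} it has $\theta_1=\theta_2$, and it is not stationary in the hull. Refinement in the frequencies can thus be trapped however fine the coarse grid is, and \eqref{eq:relax} removes the trap.

\section{Conclusion}\label{sec:concl}

Inside a cell, the quality of local refinement is controlled by one number $\kappa$ that depends on neither the separation nor the gains. For a box of side $\beta\pi/(N-1)$ with $\beta<1$, the worst-case approximation ratio on complete data has order $K^\beta$. If the cell contains the true polynomial and $\kappa$ is bounded, every stationary point reconstructs the signal with error of optimal order from $O(K)$ Gaussian measurements, with high probability.

A correct coarse cell is a hypothesis of the recovery results, except in Corollary~\ref{cor:global}. With noise, the fitted polynomial may have nonreal zeros. The lower bound is proved only for $N=K+1$. The constants for Algorithm~\ref{alg:gn} are conservative, and we report no simulations.

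\appendix

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

(i) Let $\delta=\beta\pi/n$. We first prove \eqref{eq:cell} for $q=q_\theta$ and $g=q_{\theta'}$ with $\|\theta-\theta'\|_\infty\le\delta$.

\emph{Reduction to real zeros.} Any $p\in\cP_{n-K}$ is a constant times a product of $n-K$ members of $\cP_1$. The squared modulus of each factor has the form $c_0-c_1\cos(x-\psi)$ with $c_0\ge c_1\ge0$. This is a nonnegative combination of $1-\cos(x-\psi)$ and $1-\cos(x-\psi-\pi)$. So $|p|^2$ is a nonnegative combination of squares $q_\psi^2$ with $\psi\in\mathbb R^{n-K}$.

Inequality \eqref{eq:cell} is linear in $|p|^2$, so we may take $p=q_\psi$. Append $\psi$ to both $\theta$ and $\theta'$. It remains to prove
\begin{equation}\label{eq:goal}
\|q_\theta\|^2\le\kappa\ip{q_\theta}{q_{\theta'}}
\end{equation}
for $\theta,\theta'\in\mathbb R^n$ that differ only in their first $K$ entries, each by at most $\delta$. Let $\phi=(\theta+\theta')/2$.

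\emph{Step 1: moving the zeros.} Let $f=q_\vartheta$ for any $\vartheta\in\mathbb R^n$, and put $s_k(x)=\sin((x-\vartheta_k)/2)$. Let $\mathbb E_f$ denote the mean under the probability density proportional to $f^2$. For $b=\sinh(r/2)>0$,
\[
|f(x+jr)|^2=f(x)^2\prod_{k=1}^n\big(1+b^2/s_k(x)^2\big).
\]
Since $f$ is real, its coefficients satisfy $|f_l|=|f_{n-l}|$. Parseval's identity gives
\[
\|f(\cdot+jr)\|^2=\sum_l|f_l|^2\cosh((2l-n)r)\le\cosh(nr)\|f\|^2 .
\]
Jensen's inequality and $r\le2b$ now yield
\[
\Lambda(b):=\mathbb E_f\sum_{k=1}^K\log\Big(1+\frac{b^2}{s_k^2}\Big)\le\log\cosh(2nb)\le\min\{2n^2b^2,\,2nb\}.
\]
For $b\ge b_0=K/n$ we also have
\[
\Lambda(b)\le\Lambda(b_0)+2K\log(b/b_0)\le2K\big(1+\log(b/b_0)\big).
\]
Use the identity $\int_0^\infty\log(1+b^2/s^2)\,b^{-2}\,db=\pi/|s|$ and split the integral at $1/n$ and $K/n$. This gives
\[
\pi\,\mathbb E_f\sum_{k=1}^K\frac1{|s_k|}=\int_0^\infty\frac{\Lambda(b)}{b^2}\,db\le2n+2n\log K+4n=2n\log(e^3K).
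\]
Now $\partial\log\|f\|/\partial\vartheta_k=-\frac12\mathbb E_f\cot((x-\vartheta_k)/2)$. The first $K$ partial derivatives therefore have absolute sum at most $(n/\pi)\log(e^3K)$. Integrating along the segment from $\phi$ to $\theta$ gives
\begin{equation}\label{eq:move}
\|q_\theta\|^2\le(e^3K)^\beta\|q_\phi\|^2 .
\end{equation}

\emph{Step 2: the inner product.} Put $\tau=\cos(\delta/2)>0$ and $\tau_k=\cos((\theta_k-\theta_k')/2)\ge\tau$. Then
\[
q_\theta(x)q_{\theta'}(x)=\prod_{k=1}^n2\big(\tau_k-\cos(x-\phi_k)\big).
\]
Choose independent signs $\epsilon_k$ with mean $\tau/\tau_k$. Let $\chi_k=\phi_k$ if $\epsilon_k=1$ and $\chi_k=\phi_k+\pi$ otherwise. Set $H=q_\chi$ and $c=\prod_k(\tau_k/\tau)$. By independence,
\begin{align*}
c\,\mathbb E\,[H(x-\delta/2)H(x+\delta/2)]&=q_\theta(x)q_{\theta'}(x),\\
c\,\mathbb E\,[H(x)^2]&=\prod_k2\big(\tau_k/\tau-\cos(x-\phi_k)\big)\ge q_\phi(x)^2 .
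\end{align*}
For each $H$, Parseval's identity gives
\[
\ip{H(\cdot-\delta/2)}{H(\cdot+\delta/2)}=\sum_l|H_l|^2\cos\big((l-n/2)\delta\big)\ge\cos(\pi\beta/2)\|H\|^2 .
\]
Hence $\ip{q_\theta}{q_{\theta'}}\ge\cos(\pi\beta/2)\|q_\phi\|^2$. Together with \eqref{eq:move}, this proves \eqref{eq:goal}.

\emph{Step 3: the hull.} The expression $\kappa\ip{qp}{gp}-\|qp\|^2$ is concave in $q$ and affine in $g$. So \eqref{eq:cell} extends to the convex hull, which is compact. For $p\ne0$ and a fixed $\theta\in\Theta$, the functional $q\mapsto\ip{qp}{q_\theta p}$ is positive on the generators. Thus $0$ is not in the hull.

(ii) The set $\mathcal B(\theta^0)$ is a closed norm ball that does not contain $0$. Let $q,g$ belong to it, and scale $p$ so that $f=q_{\theta^0}p$ has norm $1$. Write $qp=f+w_1$, $gp=f+w_2$ and $w=(w_1+w_2)/2$. The parallelogram law gives
\[
\ip{qp}{gp}=\|f+w\|^2-\tfrac14\|w_1-w_2\|^2\ge(1-\|w\|)^2+\|w\|^2-\tfrac14\ge\tfrac14 .
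\]
Since $\|qp\|^2\le9/4$, the set is a $9$-cell.

For any two members $h,q$ of a $\kappa$-cell, expanding the square and using \eqref{eq:cell} in both orders gives
\begin{equation}\label{eq:contract}
\|(h-q/\kappa)p\|^2\le\|hp\|^2-\kappa^{-1}\ip{hp}{qp}\le(1-\kappa^{-2})\|hp\|^2 .
\end{equation}
If $\|\theta-\theta^0\|_\infty\le r_0$, part (i) places $q_\theta$ and $q_{\theta^0}$ in a $\kappa'$-cell with
\[
\kappa'\le e^{1/8}/\cos(\pi/48)<2/\sqrt3 .
\]
By \eqref{eq:contract}, $q_\theta/\kappa'\in\mathcal B(\theta^0)$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

(i) Let $z,v$ be corresponding columns of $Z,V$, and let $f=qp\in\cV_q$. Then $q_tp=f+t(Gf-f)$, $\ip{z}{f}=0$ and $\ip{v}{f}=-\ip{z}{Gf}$. The terms of orders zero and one in $t$ cancel, leaving
\[
|\ip{z+tv}{q_tp}|=t^2|\ip{v}{Gf-f}|\le2\kappa t^2\|v\|\,\|f\| .
\]
Since $\ip{f}{Gf}\ge0$, we have $\|q_tp\|\ge(1-t)\|f\|\ge\|f\|/2$. Take the supremum over $p$ and sum the squares over the columns.

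(ii) Let $c_k=g(\theta_k)/q'(\theta_k)$, a real number. For $f=qp$ we have $f(\theta_k)=0$ and $(Gf)(\theta_k)=c_kf'(\theta_k)$. By \eqref{eq:ident}, this reads $a(\theta_k)^HGf=c_k\,a'(\theta_k)^Hf$. Therefore
\[
G^Ha(\theta_k)=c_kP_qa'(\theta_k).
\]
Let $x_k$ be the $k$th row of $X$. Then $V+\sum_kc_ka'(\theta_k)x_k$ lies in $\cA_q$, so it equals $A(\theta)X'$ for some $X'$. Thus $V$ is the derivative in the direction $(-c,X')$. \qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Put $w_\nu=h_\nu-q_\nu/\kappa$ and $\rho=(1-\kappa^{-2})^{1/2}$. By \eqref{eq:contract},
\[
\|w_\nu p\|\le\rho\|h_\nu p\|\qquad\text{for all }p\in\cP_{n-K}.
\]
We claim that $\operatorname{dist}(z,\cS_i)\le2^{-i}\|z\|$ for $i\ge1$. If $id>n$, then $\cS_i=\mathbb C^N$ and there is nothing to prove.

Otherwise let $m=\ell i$, take any $f=(h_1h_2h_3)^mp\in\cS_i^\perp$, and set
\[
\tilde f=p\prod_{\nu=1}^3(h_\nu^m-w_\nu^m).
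\]
The $\nu$th factor is divisible by $h_\nu-w_\nu=q_\nu/\kappa$. Hence $\tilde f\in\cV_{q_1q_2q_3}$ and $\ip{z}{\tilde f}=0$.

The difference $f-\tilde f$ is a sum of seven terms, each containing at least $m$ factors $w_\nu$. Replacing these by the corresponding $h_\nu$, one at a time, bounds the norm of each term by $\rho^m\|f\|$. Since $\rho^\ell\le e^{-3}<1/14$,
\[
|\ip{z}{f}|\le7\rho^{\ell i}\|z\|\,\|f\|\le2^{-i}\|z\|\,\|f\| .
\]
This proves the claim. Finally, with $\cS_0=\{0\}$, let $z_i$ be the projection of $z$ onto $\cS_i\cap\cS_{i-1}^\perp$. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

\emph{A bound on entries.} For $\vartheta\in\mathbb R^m$ and $z\in\cA_{q_\vartheta}$, every entry satisfies
\begin{equation}\label{eq:entry}
N|z_l|^2\le Cm^2\|z\|^2 .
\end{equation}
This is a discrete form of an inequality of K\'os \cite{kos}. We derive it from Hal\'asz's lemma \cite{turan}: for each $k\ge1$ there is a polynomial $B$ of degree at most $k$ with $B(0)=1$, $B(1)=0$ and $|B|\le e^{2/k}$ on the unit circle.

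If $N<16m^2$, then \eqref{eq:entry} is trivial. Otherwise take $k=\lfloor n/(2m)\rfloor\ge N/(8m)$. Reversing the entries if necessary, assume $l\le n/2$. Let $f\in\mathbb C^N$ be the coefficient vector of
\[
\zeta^l\prod_{\nu=1}^mB(\zeta e^{j\vartheta_\nu}).
\]
Then $f\in\cV_{q_\vartheta}$ and $f_l=1$. With $e_l$ the coordinate vector,
\[
\|f-e_l\|^2=\|f\|^2-1\le e^{4m/k}-1\le Cm^2/N .
\]
Since $|z_l|=|\ip{z}{f-e_l}|$, inequality \eqref{eq:entry} follows.

\emph{The isometry.} In each cell fix a polynomial of the form $q_\theta$. For each of the $L^3$ triples of cells, form the chain $\cS_i$ of Lemma~\ref{lem:chain} from these polynomials. Let $\Pi_i$ project onto $\cS_i$, and let $\delta_i$ be the spectral norm of $\Pi_i(\Phi^H\Phi-I)\Pi_i$. In case (a), $\delta_i=0$.

In the other two cases, for $v\ge1$ we have $\delta_i\le C(\sqrt{x_i}+x_i)$ with probability at least $1-e^{-v}$, where
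\[
x_i=\frac{id+v}{M}\quad\text{in case (b)},\qquad x_i=\frac{(id)^2(\log(2id)+v)}{M}\quad\text{in case (c)}.
\]
The first is the standard deviation bound for a Gaussian matrix on a fixed subspace \cite{vershynin}. The second is the matrix Bernstein inequality \cite{tropp}: by \eqref{eq:entry}, both the norm of each summand and the total variance are at most $C(id)^2/M$.

Take $v=4u+i$. The failure probabilities sum to at most $L^3\sum_{i\ge1}e^{-4u-i}\le e^{-u}$. Outside this event, the hypotheses on $M$ give $\delta_i\le i^3/(832\kappa^2)$ for all $i$ and all triples. Expanding $z$ by Lemma~\ref{lem:chain} and using $\sum_{i\ge1}i^32^{-i}=26$, we get
\[
\frac{\big|\|\Phi z\|^2-\|z\|^2\big|}{\|z\|^2}\le\sum_{i,i'\ge1}\delta_{\max(i,i')}\,2^{2-i-i'}\le8\sum_{i\ge1}2^{-i}\delta_i\le\frac1{4\kappa^2}.
\]

\emph{The noise.} Condition on such a $\Phi$. The map $\Pi_i\Phi^H$ has rank at most $id$ and spectral norm at most $\sqrt{1+\delta_i}$. By Gaussian concentration, with probability at least $1-e^{-4u-i}$,
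\[
\|\Pi_i\Phi^HE\|\le\sigma\sqrt{1+\delta_i}\,\big(\sqrt{idT}+\sqrt{4u+i}\big).
\]
These failure probabilities also sum to at most $e^{-u}$. Applying Lemma~\ref{lem:chain} to each column of a test matrix in $\cA_{q_1q_2q_3}$ gives
\[
\|\Pi_{q_1q_2q_3}\Phi^HE\|\le\sum_{i\ge1}2^{1-i}\|\Pi_i\Phi^HE\|\le C\sigma\sqrt{dT+u}.
\]
Since $d\le21\kappa^2K$, the proof is complete. \qed

\end{document}
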